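# Multivariate Modality-Constrained Density Estimation via Mode Counts on Lines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

On an interval, a bound on the number of modes allows a bounded density to be estimated without any smoothness assumption. This article develops a corresponding theory in dimension $d\ge2$. We consider uniformly bounded densities on the unit cube that have at most $M$ modes on every line, or at most $M$ modes on average over lines, with $M\le n^{1/d}$. For $d\le5$, the minimax $L^1$ risk under either constraint is $(M^d/n)^{2/(d+5)}$, up to a logarithmic factor. For fixed $M$ this is the rate for densities with convex level sets, so multimodality does not change the exponent. For $d\ge6$ it does change the exponent once $M$ is large enough. There the risk under the average constraint, with $M\ge2$, is $(M^d/n)^{1/d}$ up to a logarithmic factor. The upper bounds are attained by a minimum-distance estimator that obeys the constraint, although we give no efficient algorithm for it. They rest on a geometric inequality by which mode counts control the flatness of all level sets at once.

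**KEYWORDS:** Density estimation; Integral geometry; Minimax rates; Modality constraints; Shape constraints; Wedgelets

## 1. Introduction

The mechanism that generates a dataset often limits the number of modes of its density. In one dimension this information can replace smoothness. Bounded unimodal densities on an interval can be estimated at the rate $n^{-1/3}$ in $L^1$ (Birgé 1997), and piecewise monotone densities have the same exponent (Baraud and Birgé 2016).

Dasgupta, Pati, Jermyn, and Srivastava (2021) made constraints with any number of modes practical by warping a template, and they applied the method to conditional densities. In both settings the constrained variable is scalar, and their convergence rate comes from a smoothness assumption. We ask what a modality constraint alone can deliver in several dimensions.

### 1.1. Challenges and Current Literature

The first difficulty is to choose the constraint. Counting the local maxima of the joint density is too weak, because thin ridges can join any number of bumps at negligible cost in $L^1$. Counting modes along lines parallel to the axes bounds the total variation, so a histogram attains the rate $n^{-1/(d+2)}$. Under that constraint nothing better is possible, even for densities that decrease in each coordinate (Biau and Devroye 2003).

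Faster rates without smoothness have relied on convexity. Polonik (1995) studied densities whose level sets belong to a class of known entropy, such as the convex sets. For convex level sets, the results of Bronshtein (1976) and Yatracos (1985) give the rate $n^{-2/(d+5)}$. These densities, like the log-concave ones (Kim and Samworth 2016), are unimodal. Ki, Kim, and Guntuboyina (2026) recently relaxed log-concavity to admit several modes, and they leave the multivariate theory open.

Two ideas from geometry are close to our work. Vitushkin's bounds control the covering numbers of a set through its intersections with affine subspaces (see Friedland and Yomdin 2013). Cheeger, Kleiner, and Naor (2011), working in the Heisenberg group, showed that a set which is monotone along most lines is close to a half-space, and they summed non-monotonicity over locations and scales. We borrow this strategy. Measuring flatness by sums of squared deviations goes back to Jones (1990).

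### 1.2. Proposed Formulation and Its Novelty

We count modes along lines in *all* directions. The restriction of a density to a line is proportional to the conditional density of one linear coordinate given the others. Our constraint therefore bounds the modality of conditional densities, as in Dasgupta et al. (2021, sec. 6), for every choice of response direction. With $M=1$ it says that the superlevel sets are convex. We know of no earlier minimax theory for $M\ge2$.

The table shows the exponent of $1/n$ in the minimax $L^1$ risk for uniformly bounded densities on the cube. Here $M\ge2$ is fixed and logarithms are ignored. The last two rows are proved in this article.

| Constraint | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| Bounded variation | $1/4$ | $1/5$ | $1/6$ | $1/7$ | $1/(d+2)$ |
| One mode on every line | $2/7$ | $1/4$ | $2/9$ | $1/5$ | $2/(d+5)$ |
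| At most $M$ modes on every line | $2/7$ | $1/4$ | $2/9$ | $1/5$ | between $\frac1d$ and $\frac1d+\frac{d-1}{dM}$ |
| At most $M$ modes on average | $2/7$ | $1/4$ | $2/9$ | $1/5$ | $1/d$ |

First, the constraint improves on bounded variation in every dimension $d\geq 2$, although it allows jumps and level sets with arbitrarily many components.

Second, up to dimension five any fixed number of modes gives the unimodal exponent. This holds even though a single level set can be much more complicated than a convex set. The reason is that all levels share the same $M$ modes.

Third, dimension five is the exact limit of this phenomenon. Beyond it, small scattered bumps are harder to estimate than curved level sets, once $M$ is large enough.

### 1.3. Overview of the Approach

Fix $d\ge2$ and $B\ge2$, and let $\Omega=[0,1]^d$. Unless stated otherwise, $p$ is a Borel function from $\mathbb R^d$ to $[0,B]$ that vanishes outside $\Omega$. Write $A_t=\{p>t\}$, and let $|\cdot|$ denote Lebesgue measure when applied to a set. The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $B$.

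- For a line $\ell$, the **number of modes** $m(p,\ell)$ is the supremum of those $k$ for which $\ell$ contains points $z_0<y_1<z_1<\dots<y_k<z_k$ with $p(y_i)>\max\{p(z_{i-1}),p(z_i)\}$ for all $i$.
- The invariant measure $\mu$ on lines is obtained by choosing a direction $\theta$ uniformly, and then an offset from Lebesgue measure on $\theta^\perp$. Let $\bar m(p)$ be the $\mu$-average of $m(p,\ell)$ over the lines that meet $\Omega$.
- For an integer $M\ge1$, let $\mathcal P_M$ consist of the densities $p$ with $m(p,\ell)\le M$ for every $\ell$. Let $\bar{\mathcal P}_M\supset\mathcal P_M$ consist of those with $\bar m(p)\le M$.
- For $n\ge3$ independent observations, let $R_n(\mathcal C)=\inf_{\hat p}\sup_{p\in\mathcal C}E_p\|\hat p-p\|_1$.

The sets of lines that we use are projections of Borel sets, so they are measurable.

Section 2 converts mode counts into a multiscale approximation. Section 3 builds an estimator from this approximation, and Section 4 gives the lower bounds. All proofs are in the supplementary materials.

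## 2. Geometric Representation of Densities

The average constraint covers a multivariate version of the deformable template model, in which the template may be discontinuous.

**Proposition 1.** *Let $\gamma$ be a $C^2$ diffeomorphism of $\mathbb R^d$. Let $g\ge0$ be a bounded, compactly supported function on $\mathbb R$ with at most $k$ modes. If $p$ is proportional to $g(\|\gamma\|)1_\Omega$, then $\bar m(p)\le C_\gamma k$, where $C_\gamma$ does not depend on $g$.*

We now turn to general $p$. For a cube $Q$ of side $r$, let $Q^*$ be the concentric open ball of radius $100\sqrt d\,r$, and put
$$\eta(Q)=r^{1-d}\,\mu\{\ell: p\text{ is not monotone on }\ell\cap Q^*\}.$$
We count $\emptyset$ and $\mathbb R^d$ as half-spaces.

**Theorem 1.** *Let $0<b\le1$. Let $T$ be a finite set of levels such that $|(A_t\triangle H)\cap Q|>b|Q|$ for every $t\in T$ and every half-space $H$. Then there are a partition $T_1,\dots,T_k$ of $T$ and half-spaces $H_1,\dots,H_k$ such that the sets $E_i=\bigcup_{t\in T_i}(A_t\triangle H_i)\cap Q$ satisfy*
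$$kb+\sum_{i=1}^k\frac{|E_i|}{|Q|}\le C\min\Big\{1,\frac{\eta(Q)}b\Big\}.\tag{1}$$

The bound does not depend on the number of levels. The idea is that a level set at distance $\beta$ from the half-spaces is non-monotone on a set of lines of measure at least of order $\beta^2$. The main work is to show that these contributions add over well-separated levels.

Theorem 1 leads to an approximation by wedgelets (Donoho 1999). A *wedge of generation $j$* is the intersection of a half-space with a dyadic subcube of $\Omega$ of side $r_j=2^{-j}$.

**Theorem 2.** *Suppose that $\bar m(p)\le M$, and let $\varepsilon=2^{-J}$ with $J\ge1$. There are functions $F_0=0,F_1,\dots,F_J$ with the following properties.*

*(a) $F_j-F_{j-1}$ is a linear combination of at most*
$$N_j=C\min\{r_j^{1-d}\varepsilon^{-1},\ Mr_j^{3-d}\varepsilon^{-2}\}$$
*indicators of wedges of generation $j$.*

*(b) The set $\{F_j\ne F_{j-1}\}$ has measure at most $v_j=C\min\{1,Mr_j^2/\varepsilon\}$.*

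*(c) $\|p-F_J\|_1\le CM\varepsilon J$.*

Part (b) says that the fine corrections occupy little volume. Without it, our argument would give the sharp exponent only for $d\le3$.

## 3. Density Estimation

Define
$$a=\min\Big\{\frac2{d+5},\frac1d\Big\},\qquad \delta_n=\Big(\frac{M^d\log n}n\Big)^a,\qquad \psi_n(M)=\delta_n\log n.$$
Let $\mathcal C$ be a nonempty subset of $\bar{\mathcal P}_M$, such as $\mathcal P_M$ or a family of warped templates. Fix a countable $L^1$-dense subset $\mathcal C_0\subset\mathcal C$.

If $\delta_n>1/2$, let $\hat p$ be any member of $\mathcal C$. Otherwise we use a variant of the estimator of Yatracos (1985).

1. Take the smallest $J$ with $M2^{-J}\le\delta_n$. For each $p\in\mathcal C_0$, fix functions $F_j^p$ as in Theorem 2.
2. Let $\mathcal A$ consist of the sets $\{F_J^p>F_J^q\}$ with $p,q\in\mathcal C_0$.
3. With $\nu_n$ the empirical measure, put $\Xi(p)=\sup_{A\in\mathcal A}|\int_Ap-\nu_n(A)|$. Let $\hat p$ be the first member of $\mathcal C_0$ that minimizes $\Xi$ to within $1/n$.

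**Theorem 3.** *If the observations have any density $p_0$ on $\mathbb R^d$, then $\hat p\in\mathcal C$ and*
$$E\|\hat p-p_0\|_1\le3\inf_{p\in\mathcal C}\|p-p_0\|_1+C\psi_n(M).\tag{2}$$
*There is also an estimator $\tilde p$, which does not use $M$, such that for every $p_0$,*
$$E\|\tilde p-p_0\|_1\le\inf_{M\ge1}\Big\{9\inf_{p\in\bar{\mathcal P}_M}\|p-p_0\|_1+C\psi_n(M)\Big\}.\tag{3}$$

## 4. Minimax Convergence Rates

**Theorem 4.** *Let $1\le M\le n^{1/d}$. Then*
$$R_n(\mathcal P_M)\gtrsim(M^d/n)^{2/(d+5)}.\tag{4}$$
*If also $M\ge2$, then*
$$R_n(\bar{\mathcal P}_M)\gtrsim Mn^{-1/d},\qquad R_n(\mathcal P_M)\gtrsim Mn^{-\frac1d-\frac{d-1}{dM}}.\tag{5}$$

**Corollary 1.** *Let $1\le M\le n^{1/d}$. The bounds*
$$(M^d/n)^a\lesssim R_n(\mathcal C)\lesssim(M^d/n)^a(\log n)^{1+a}$$
*hold in each of the following cases:*

- *$2\le d\le5$, and $\mathcal C$ is $\mathcal P_M$ or $\bar{\mathcal P}_M$;*
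- *$d\ge6$, $M\ge2$, and $\mathcal C=\bar{\mathcal P}_M$;*
- *$d\ge6$, $M\ge\log n$, and $\mathcal C=\mathcal P_M$.*

*If $d\ge6$ and $M>(d-1)(d+5)/(d-5)$ is fixed, then $R_n(\mathcal P_M)/R_n(\mathcal P_1)$ grows at least as fast as a positive power of $n$.*

## 5. Extension to Conditional Densities

Take $\mathcal C=\mathcal P_M$, and choose linear coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$. Wherever it is defined, $\hat p(\cdot\mid x)$ has at most $M$ modes. Elsewhere, let it be any unimodal density. Writing $p_0(x)$ for the marginal, the triangle inequality gives
$$\int p_0(x)\,\|\hat p(\cdot\mid x)-p_0(\cdot\mid x)\|_1\,dx\le2\|\hat p-p_0\|_1.$$
One fit therefore yields modality-constrained conditional estimates for all response directions, with errors controlled simultaneously by (2).

## 6. Discussion

For bounded densities on a cube, counting modes along lines admits multimodality and retains the exponent of convex level sets up to dimension five. Three questions remain.

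- The upper and lower bounds differ by the factor $(\log n)^{1+a}$.
- For $d\ge6$ and fixed $M\ge2$, we have not determined the exponent for $\mathcal P_M$. Our lower bound depends on how many small balls can be placed so that no line meets $M+1$ of them, which resembles Heilbronn's triangle problem.
- We do not know whether the rates can be attained in polynomial time, or by a likelihood method such as that of Dasgupta et al. (2021).

# Supplementary Materials

Sections S1–S4 prove Theorems 1–4 and Corollary 1. Section S5 proves Proposition 1.

## S1. Proof of Theorem 1

### S1.1. Preliminaries and Auxiliary Results

Write $\mathbb B(x,\rho)$ for an open ball. Fubini's theorem gives $\int\operatorname{length}(\ell\cap E)\,d\mu=|E|$. If $K$ is a ball of radius $\rho$ and $\mathcal L$ is a set of lines, polar coordinates about $x$ give
$$\big|\{(x,z)\in K^2:\text{the line through }x,z\text{ is in }\mathcal L\}\big|\lesssim\rho^{d+1}\mu(\mathcal L).\tag{6}$$
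For a Borel set $A$, let $\mathcal N(A,K)$ be the set of lines $\ell$ such that $1_A$ is not monotone on $\ell\cap K$. This set is unchanged if $A$ is replaced by its complement. On every line in $\mathcal N(A_t,K)$, the function $p$ is also non-monotone within $K$. Put $c_0=4^{-d-1}$.

**Lemma 1.** *Let $K=\mathbb B(x_0,\rho)$. If $|A\cap K|\le c_0|K|$, then*
$$|A\cap\mathbb B(x_0,3\rho/4)|\le4\rho\,\mu(\mathcal N(A,K)).$$

*Proof.* Let $x\in A\cap\mathbb B(x_0,3\rho/4)$. The set $A$ fills at most a quarter of $\mathbb B(x,\rho/4)\subset K$, so at most a quarter of the radii of this ball lie wholly in $A$. For at least half of all directions, the line through $x$ therefore meets $K\setminus A$ on both sides of $x$. Such a line belongs to $\mathcal N(A,K)$. Integrate over $x$, and use that chords of $K$ have length at most $2\rho$. ∎

The next lemma is the Euclidean, qualitative form of the rigidity used by Cheeger, Kleiner, and Naor (2011).

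**Lemma 2.** *For each ball $K$ and each $\tau>0$ there is $\eta_0>0$ with the following property. If $\mu(\mathcal N(A,K))\le\eta_0$, then $|(A\triangle G)\cap K|\le\tau$ for some half-space $G$.*

*Proof.* Constants in this proof may depend on $K$. Suppose that $\eta_k=\mu(\mathcal N(A^k,K))\to0$. It suffices to find a subsequence that converges in $L^1(K)$ to a half-space.

Translating a monotone indicator on an interval by at most $s$ changes it on a set of length at most $s$. Averaging over lines, we see that $1_{A^k}$ is within $C(s+\eta_k)$, in $L^1(K)$, of its moving average over balls of radius $s$. For fixed $s$ these averages are bounded and equicontinuous. A subsequence therefore converges in $L^1(K)$ to an indicator $1_A$.

Fix $\lambda\in(0,1)$. Consider the measure of the pairs $(x,z)\in K^2$ with
$$1_A(x)=1_A(z)\ne1_A((1-\lambda)x+\lambda z).$$
This quantity is continuous in $1_A\in L^1(K)$. By (6) it is $O(\eta_k)$ for $A^k$, so it vanishes for $A$.

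Let $x,z\in K$ be Lebesgue density points of $A$, and put $y=(1-\lambda)x+\lambda z$. Choose $x'$ and $z'$ independently and uniformly in $\mathbb B(x,s)$ and $\mathbb B(z,s)$. As $s\to0$, the point $(1-\lambda)x'+\lambda z'$ lies in $A$ with probability tending to one. Its density is at least $c_\lambda s^{-d}$ on $\mathbb B(y,s/2)$. Hence $y$ is a density point of $A$.

The density points of $A$ in $K$ thus form a convex set, and so do those of its complement. These disjoint convex sets cover almost all of $K$. Either one is empty or a hyperplane separates them. ∎

We also need a variant of Whitney's inequality. Let $D$ be a ball about the origin in $\mathbb R^{d-1}$, and write
$$\Delta\varphi(x,z)=\varphi\Big(\frac{x+z}2\Big)-\frac{\varphi(x)+\varphi(z)}2.$$

**Lemma 3.** *For $\varphi\in L^1(D)$,*
$$\min_{L\text{ affine}}\|\varphi-L\|_{L^1(D)}\le C_D\int_D\int_{D/2}|\Delta\varphi(x,z)|\,dz\,dx.$$

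*Proof.* Suppose not. Then there are $\varphi_k$ of norm one, at distance one from the affine functions, whose double integrals tend to zero.

Let $S\varphi(x)$ be the average of $2\varphi((x+z)/2)-\varphi(z)$ over $z\in D/2$. Then $\|\varphi_k-S\varphi_k\|_1\to0$. The operator $S$ is the sum of a rescaled moving average and an operator of rank one. It is therefore compact on $L^1(D)$, and its values are continuous functions.

A subsequence of $\varphi_k$ thus converges to a continuous $\varphi=S\varphi$ with $\Delta\varphi=0$ on $D\times(D/2)$. By Jensen's equation, $\varphi$ is affine on $D/2$. The identity $\varphi(x)=2\varphi(x/2)-\varphi(0)$ makes it affine on $D$. This contradicts its being at distance one from the affine functions. ∎

### S1.2. Main Proof

Rescale so that $Q$ is a unit cube centered at the origin. Put $\eta=\eta(Q)$ and $\rho=\sqrt d$. Let $c_1>0$ be a small constant, to be chosen last.

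If $\eta>c_1b$, a single class with $H_1=\emptyset$ satisfies (1). We therefore assume $\eta\le c_1b$. The other constants below do not depend on $c_1$.

**Step 1: Coarse half-spaces.** By Lemma 2, for each $t\in T$ there is a half-space $G_t$ with $|(A_t\triangle G_t)\cap Q^*|\le c_0|\mathbb B(0,1)|$.

Consider the points of $\mathbb B(0,99\rho)$ at distance at least one from $\partial G_t$. Cover them by boundedly many balls of radius $3/4$ centered at such points. On the concentric unit balls, apply Lemma 1 to $A_t$ or its complement. This gives
$$\big|\{w\in(A_t\triangle G_t)\cap\mathbb B(0,99\rho):\operatorname{dist}(w,\partial G_t)\ge1\}\big|\le C\eta.\tag{7}$$
The boundary $\partial G_t$ must meet $\mathbb B(0,\rho+1)$. Otherwise $|(A_t\triangle G_t)\cap Q|\le C\eta\le b$, contrary to the hypothesis.

Cover the unit sphere by boundedly many caps of angular diameter $1/10$. Group the levels by a cap that contains the outer normal of $G_t$. It suffices to prove (1) for one group.

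**Step 2: Graphs.** By averaging, the cap contains a direction such that the parallel lines on which $p$ is non-monotone within $Q^*$ have $(d-1)$-dimensional measure at most $C\eta$. Call this direction vertical, and use coordinates $(x,s)\in\mathbb R^{d-1}\times\mathbb R$.

Let $D$ be the ball of radius $\rho$ about the origin in $\mathbb R^{d-1}$, and let $Z=D\times[-30\rho,30\rho]\supset Q$. Over $D$, the hyperplane $\partial G_t$ has height between $-3\rho$ and $3\rho$, and $G_t$ lies below it.

Take the length of the vertical section of $A_t\cap Z$ at $x$, subtract $30\rho$, and truncate the result to $[-6\rho,6\rho]$. Call this number $\varphi_t(x)$. It is nonincreasing in $t$. Say that $x$ is *regular for $t$* if the vertical segment of $Z$ at $x$ lies in $A_t$ below height $\varphi_t(x)$ and outside $A_t$ above it.

If $p$ is monotone on this segment and $x$ is not regular, the section either contains $(5\rho,6\rho)$ or misses $(-6\rho,-5\rho)$. By (7) and the choice of direction,
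$$|\{x\in D:x\text{ is not regular for }t\}|\le C\eta.\tag{8}$$
Hence $A_t$ and the subgraph of $\varphi_t$ differ within $Z$ by a set of measure at most $C\eta$.

Let $L_t$ be a best affine approximation to $\varphi_t$ in $L^1(D)$, with error $\beta_t$. The hypothesis gives $b<\beta_t+C\eta$. For small $c_1$ it follows that
$$\beta_t\ge b/2,\qquad\eta\le2c_1\beta_t.\tag{9}$$

**Step 3: Selecting separated levels.** Put $w_t=|A_t\cap Z|$, and let $\Lambda$ be a large constant. Examine the levels in order of decreasing $\beta_t$. Select $t$ if the interval $[w_t-\Lambda\beta_t,w_t+\Lambda\beta_t]$ is disjoint from the intervals already selected. Otherwise assign $t$ to an already selected level whose interval it meets.

Index the selected levels by $i=1,\dots,k$. Let $T_i$ be the resulting classes, and let $H_i$ be the subgraph of $L_i$. For $t\in T_i$ we have $|w_t-w_i|\le2\Lambda\beta_i$. Since the sets $A_t$ are nested,
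$$|E_i|\le\beta_i+C\eta+4\Lambda\beta_i.$$
By (9), the left side of (1) is therefore at most $C\sum_i\beta_i\le2Cb^{-1}\sum_i\beta_i^2$. It remains to prove
$$\sum_i\beta_i^2\lesssim\eta.\tag{10}$$

**Step 4: Separation of the hyperplanes.** We claim that, for each $y\in\frac34D$, the intervals
$$U_i(y)=(L_i(y)-\beta_i,\ L_i(y)+\beta_i)$$
are disjoint.

Take two selected levels, with level $i$ lower than level $j$, so that $\varphi_i\ge\varphi_j$. Put $L=L_i-L_j$ and $\beta=\beta_i+\beta_j$. The negative part of $L$ has integral at most $\beta$ over $D$. By the selection rule, (8) and (9),
$$|D|L(0)=\int_DL\ge(\Lambda-2)\beta.$$
Suppose that $L(y)\le L(0)/8$ at some $y\in\frac34D$. Then the slope of $L$ is at least $7L(0)/(6\rho)$, so $L\le-L(0)/12$ on a cap of $D$ of height $\rho/14$. The negative part of $L$ then has integral at least $c(\Lambda-2)\beta$, which is impossible for large $\Lambda$. Hence $L\ge L(0)/8\ge\beta$ on $\frac34D$ when $\Lambda$ is large. This proves the claim.

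**Step 5: Counting non-monotone lines.** Fix $x\in D$ and $z\in D/2$, and put $y=(x+z)/2\in\frac34D$. Consider the pairs $(s,s')\in[-30\rho,30\rho]^2$ such that $p$ is non-monotone, within $Q^*$, on the line through $(x,s)$ and $(z,s')$. Let $W(x,z)$ be the area of this set. By (6),
$$\int_D\int_{D/2}W(x,z)\,dz\,dx\lesssim\eta.\tag{11}$$

Write $\Delta_i=\Delta\varphi_i(x,z)$, so that $|\Delta_i|\le12\rho$. Let $\omega>0$ be a small constant. Call $i$ *good* at $(x,z)$ if $x,y,z$ are regular for level $i$ and
$$|\Delta_i|\ge\omega\big(\beta_i+|\varphi_i(y)-L_i(y)|\big).$$
For good $i$ with $\Delta_i>0$, define the triangle
$$\Theta_i=\{(s,s'):s>\varphi_i(x),\ s'>\varphi_i(z),\ s+s'<2\varphi_i(y)\}.$$
If $\Delta_i<0$, reverse all three inequalities. The triangle has area $2\Delta_i^2$ and lies in $[-30\rho,30\rho]^2$. For $(s,s')\in\Theta_i$, the indicator of the level set takes one value at $(x,s)$ and $(z,s')$, and the other value at their midpoint. So $\Theta_i$ is counted in $W(x,z)$.

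These triangles may overlap. Let $I_i$ be the closed interval with center $L_i(y)$ and radius $(1+1/\omega)|\Delta_i|$. For good $i$, it contains $U_i(y)$ and every value of $(s+s')/2$ on $\Theta_i$.

Examine the good indices in order of decreasing $|\Delta_i|$, and keep an index if its interval is disjoint from those already kept. Let $V$ be the set of kept indices. The triangles $\Theta_j$, $j\in V$, are disjoint. Each good $i$ can be assigned to some $j\in V$ such that $|\Delta_i|\le|\Delta_j|$ and $I_i$ lies in the threefold enlargement of $I_j$.

By Step 4, the sum of $\beta_i$ over the indices assigned to $j$ is at most $3(1+1/\omega)|\Delta_j|$. Consequently,
$$\sum_{i\text{ good}}\beta_i|\Delta_i|\le3(1+1/\omega)\sum_{j\in V}\Delta_j^2\le\tfrac32(1+1/\omega)\,W(x,z).\tag{12}$$

Finally, Lemma 3 and (8) give
$$\int_D\int_{D/2}|\Delta_i|\,1\{i\text{ good}\}\,dz\,dx\ge c\beta_i-C\omega\beta_i-C\eta.$$
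Choose $\omega$ small, and then $c_1$ small. By (9), the right side is at least $c\beta_i/2$. Integrating (12) and applying (11) proves (10). ∎

## S2. Proof of Theorem 2

### S2.1. Preliminaries and Auxiliary Results

Let $\sigma_t(Q)$ be the $\mu$-measure of the lines $\ell$ such that $\ell\cap Q^*$ meets both $A_t$ and its complement.

**Lemma 4.** *If $\bar m(p)\le M$ and $t>0$, then, summing over the dyadic cubes of generation $j$,*
$$\sum_Q\eta(Q)\lesssim Mr_j^{1-d},\qquad\sum_Q\sigma_t(Q)\lesssim M.$$

*Proof.* The balls $Q^*$ split into boundedly many families of disjoint balls. Fix one family and a line $\ell$, and put $m=m(p,\ell)$.

An interval on which $p$ is not monotone contains three points whose middle value is strictly largest (a peak) or strictly smallest (a valley). Given $k$ peak triples in disjoint intervals, retain the lower of the two points that lie between consecutive middle points. This shows that $k\le m$. For valley triples, retain the higher point and add two distant points outside $\Omega$. Again $k\le m$. So $p$ is non-monotone on $\ell\cap Q^*$ for at most $2m$ balls of the family.

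Also, $A_t\cap\ell$ consists of at most $m$ intervals. Hence at most $2m$ of the chords meet both $A_t$ and its complement. Integrate both counts against $\mu$. ∎

### S2.2. Main Proof

Let $\mathcal T=\{\varepsilon,2\varepsilon,\dots\}\cap(0,B]$. Assign the faces of the dyadic cubes so that the generations form nested partitions of $\Omega$. For $Q$ of generation $j\le J$, put
$$b_Q=\varepsilon/r_j,\qquad\kappa(Q)=b_Q^{-1}\min\{1,\eta(Q)/b_Q\}.$$

**Step 1: Assigning half-spaces.** We give each $t\in\mathcal T$ a type and a half-space $H(t,Q)$. The set $(A_t\triangle H(t,Q))\cap Q$ is called its *error set*.

- The level is *void* if $|A_t\cap Q^*|\le c_0|Q^*|$. Put $H(t,Q)=\emptyset$.
- It is *full* if $|Q^*\setminus A_t|\le c_0|Q^*|$. Put $H(t,Q)=\mathbb R^d$.
- It is *flat* if it is neither void nor full, and some half-space approximates $A_t$ on $Q$ with error at most $b_Q|Q|$. Sort the levels into *bins* by the integer part of $|A_t\cap Q|/(b_Q|Q|)$. All flat levels in a bin receive such a half-space for one of them. By nestedness, the union of their error sets has measure at most $2b_Q|Q|$.
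- The remaining levels are *rough*. They receive the half-spaces of Theorem 1 with $b=b_Q$. There are at most $C\kappa(Q)$ of these half-spaces.

Let $X(Q)$ be the union of the error sets of all levels that are not flat. Apply Theorem 1 to the rough levels, and Lemma 1 to the lowest void level and the highest full level. This gives
$$|X(Q)|\lesssim\kappa(Q)b_Q|Q|.\tag{13}$$

**Step 2: The approximants.** For $x\in\Omega$, let $Q_0\supset\dots\supset Q_J$ be the dyadic cubes that contain $x$. Let $i$ be the first index for which $t$ is flat in $Q_i$, with $i=\infty$ if there is none. Define $S_t^j\subset\Omega$ by declaring that $x\in S_t^j$ exactly when $x\in H(t,Q_{\min(i,j)})$. Set
$$F_j=\varepsilon\sum_{t\in\mathcal T}1_{S_t^j}.$$
Since $|\Omega^*|\ge200^d\ge1/c_0$, every level is void in $\Omega$. Hence $F_0=0$.

**Step 3: One refinement.** Let $Q$ have generation $j$ and parent $P$. On $Q$,
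$$F_j-F_{j-1}=\varepsilon\sum_{t\in T'}\big(1_{H(t,Q)}-1_{H(t,P)}\big).\tag{14}$$
Here $T'$ consists of the levels that are flat in no strict ancestor of $Q$ and have $H(t,Q)\ne H(t,P)$.

The ball $Q^*$ lies in the ball concentric with $P^*$ of three quarters its radius. In particular, $\eta(Q)\lesssim\eta(P)$ and $\kappa(Q)\lesssim\kappa(P)$.

Suppose that $T'\ne\emptyset$. We claim that $\kappa(P)\gtrsim1$ and that $T'$ meets at most $C\kappa(P)$ bins of $Q$. There are two cases.

Suppose first that some $t\in T'$ is void or full in $P$. Then its type in $Q$ is different. Lemma 1, applied in $P^*$, gives $\eta(P)\gtrsim1$. Hence $\kappa(P)\gtrsim1/b_P$. The claim follows because $Q$ has at most $C/b_P$ bins.

Otherwise every level in $T'$ is rough in $P$. Let $T_i$ and $E_i$ be the classes and sets given by Theorem 1 for $P$. There is at least one class, so $\kappa(P)\gtrsim1$. For $t\in T_i$, the numbers $|A_t\cap Q|$ lie in an interval of length $|E_i|$. The number of bins met is therefore at most
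$$\sum_i\Big(2+\frac{|E_i|}{b_Q|Q|}\Big)\lesssim\kappa(P).$$
This proves the claim.

It follows that (14) involves at most $C\kappa(P)$ distinct half-spaces. Moreover, (14) vanishes outside the union of $X(P)$, $X(Q)$, and the error sets of those $t\in T'$ that are flat in $Q$. By (13) and the claim, this union has measure at most $C\kappa(P)b_P|P|$.

**Step 4: Summation.** Lemma 4 and the definition of $\kappa$ give
$$\sum_{P\text{ of generation }j-1}\kappa(P)\lesssim\min\{r_j^{1-d}\varepsilon^{-1},\ Mr_j^{3-d}\varepsilon^{-2}\}.$$
This proves (a). Multiplying by $b_P|P|\asymp\varepsilon r_j^{d-1}$ proves (b).

**Step 5: Approximation error.** In generation $J$ we have $b_Q=1$, so no level is rough. For fixed $t$, the cube $\Omega$ is therefore tiled by the cubes in which $t$ first becomes flat, together with cubes of generation $J$ in which $t$ is void or full.

In a cube of the first kind, of side $r$, both $A_t$ and its complement fill a fixed fraction of $Q^*$. By (6), $\sigma_t(Q)\gtrsim r^{d-1}$. The error is at most $2\varepsilon r^{d-1}\lesssim\varepsilon\sigma_t(Q)$. In a cube of the second kind, Lemma 1 bounds the error by $C\varepsilon\sigma_t(Q)$.

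Summing over the generations with Lemma 4 gives $|S_t^J\triangle A_t|\lesssim M\varepsilon J$. There are at most $B/\varepsilon$ levels, and $\|p-\varepsilon\sum_t1_{A_t}\|_1\le\varepsilon$. This proves (c). ∎

## S3. Proof of Theorem 3

### S3.1. Preliminaries and Auxiliary Results

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1). Let $\nu$ be the sampling law. Suppose that a countable class $\mathcal D$ has at most $e^L$ traces on any $2n$ points, where $L\ge1$. Each of the bounds
$$\frac{\nu(A)-\nu_n(A)}{\sqrt{\nu(A)}}\le2\sqrt{\frac{L+\log(4/\alpha)}n},\qquad\frac{\nu_n(A)-\nu(A)}{\sqrt{\nu_n(A)}}\le2\sqrt{\frac{L+\log(4/\alpha)}n}$$
then holds for all $A\in\mathcal D$ with probability at least $1-\alpha$. If $\nu(A)\le v$ on $\mathcal D$, solving for the deviation and integrating the tail gives
$$E\sup_{A\in\mathcal D}|\nu_n(A)-\nu(A)|\lesssim\sqrt{vL/n}+L/n.\tag{15}$$

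Inequality (2) is trivial when $\delta_n>1/2$, so assume $\delta_n\le1/2$. Put $\varepsilon=2^{-J}$ and $\delta=M\varepsilon$. Then $\delta\asymp\delta_n$ and $J\lesssim\log n$.

**Lemma 5.** *If $\nu$ has a density bounded by $B$, then $E\sup_{A\in\mathcal A}|\nu_n(A)-\nu(A)|\lesssim J\delta$.*

*Proof.* For $p,q\in\mathcal C_0$, put $Y_j=\{F_j^p>F_j^q\}$. Then $Y_0=\emptyset$ and
$$1_{Y_J}=\sum_{j=1}^J\big(1_{Y_j\setminus Y_{j-1}}-1_{Y_{j-1}\setminus Y_j}\big).$$
Let $\mathcal D_j$ contain all the sets that can appear in the $j$th term. By Theorem 2(b), each has probability at most $2Bv_j$.

Put $\bar N_j=1+N_1+\dots+N_j$. On $2n$ points, the wedges of generation at most $J$ have at most $n^C$ traces. Once the traces of $N$ wedges are fixed, the positivity sets of linear combinations of their indicators have at most $(2n+1)^N$ traces. Thus (15) applies to $\mathcal D_j$ with $L=C\bar N_j\log n$. The expectation in the lemma is at most a constant times
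$$\sqrt{\frac{\log n}n}\sum_j\sqrt{v_j\bar N_j}+\frac{\log n}n\sum_j\bar N_j.\tag{16}$$

Put $s_j=\sqrt{\varepsilon/M}/r_j$ and $N_*=M^d\delta^{-(d+1)/2}$. The numbers $s_j$ double at each step, and $s_J=\delta^{-1/2}$. In this notation,
$$N_j\asymp N_*\min\{s_j^{d-1},s_j^{d-3}\},\qquad v_j\asymp\min\{1,s_j^{-2}\}.$$
Hence $\bar N_j\lesssim N_*s_j^{d-1}$ when $s_j\le1$, and $\bar N_j\lesssim N_*s_j^{\max(d-3,1)}$ when $s_j>1$. Since $1/a=\max\{(d+5)/2,d\}$, we obtain
$$\sum_j\sqrt{v_j\bar N_j}\lesssim J\sqrt{N_*}\max\{1,\delta^{-(d-5)/4}\}=J\sqrt{M^d\delta^{2-1/a}},$$
$$\sum_j\bar N_j\lesssim M^d\delta^{-\max\{d-1,(d+2)/2\}}\le M^d\delta^{1-1/a}.$$
Substitute these into (16), and use $M^d(\log n)/n\asymp\delta^{1/a}$. ∎

### S3.2. Main Proof

Let $e=CJ\delta$ be the bound in Theorem 2(c). For $p,q\in\mathcal C_0$ and $A=\{F_J^p>F_J^q\}$,
$$\|p-q\|_1=2\int(p-q)_+\le2\int_A(F_J^p-F_J^q)+4e\le2\int_A(p-q)+8e.$$
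Therefore, for every $p\in\mathcal C_0$,
$$\|\hat p-p\|_1\le2\Xi(\hat p)+2\Xi(p)+8e\le4\Xi(p)+2/n+8e.$$

Couple each observation with a draw from $p$ so that the two differ with probability $\|p-p_0\|_1/2$. Lemma 5 then gives $E\,\Xi(p)\le\|p-p_0\|_1/2+CJ\delta$. The triangle inequality and the density of $\mathcal C_0$ in $\mathcal C$ yield (2).

For (3), use half of the sample to compute $\hat p$ for each class $\bar{\mathcal P}_M$ with $M=2^i\le2n^{1/d}$. Use the other half for minimum-distance selection among these candidates. With $k$ candidates, this selection has expected $L^1$ error at most three times the smallest error, plus $C\sqrt{\log(2k)/n}$ (Devroye and Lugosi 2001, chap. 6).

Here $k=O(\log n)$, so the extra term is at most $C\psi_n(1)$. Any $M\le n^{1/d}$ can be rounded up to a power of two at the cost of a constant factor. For larger $M$ the bound is trivial. ∎

## S4. Proofs of Theorem 4 and Corollary 1

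### S4.1. Preliminaries and Auxiliary Results

We use Assouad's lemma in the following form. Consider the densities
$$p_\xi=f+\lambda\sum_i1_{S_{i,\xi_i}},\qquad\xi_i\in\{0,1\}.$$
Assume that $f\ge1/2$ on $\Omega$, that the sets $S_{i,0},S_{i,1}\subset\Omega$ are all disjoint, and that $|S_{i,0}|=|S_{i,1}|=s_i$. Suppose also that $n\lambda^2s_i\le1/8$ for each $i$. Changing one $\xi_i$ then gives a Kullback–Leibler divergence of at most $4n\lambda^2s_i\le1/2$ between the sample laws. Consequently,
$$R_n(\{p_\xi\})\gtrsim\lambda\sum_is_i.\tag{17}$$

Each density below is a constant on $\Omega$ plus bumps with disjoint supports and convex superlevel sets. On a line that meets $k$ bumps, such a function has at most $\max(1,k)$ modes. Indeed, if there are at least two points $y_i$ in the definition of $m(p,\ell)$, each of them lies in a bump, and no two lie in the same bump.

The bumps will have height at most one. Their total mass will be at most $1/2$ and independent of $\xi$. The normalizing constant therefore lies in $[1/2,1]$, and $p_\xi\le2\le B$.

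### S4.2. Main Proof

**Nested convex sets.** We stack copies of the classical construction that removes caps from a ball. For small $v>0$, let $K=\lfloor1/(8v)\rfloor$. At the center of a unit cube, place concentric balls of radii $1/8+iv$, for $1\le i\le K$.

Each ball has $\asymp v^{-(d-1)/2}$ disjoint congruent caps of height $v$. These caps have volume $\asymp v^{(d+1)/2}$ and miss the preceding ball. Pair the caps of each ball, and remove one cap from each pair. The resulting $K$ sets are convex and nested. Use the average of their indicators as a bump.

Let $k=\lceil M/d\rceil$, and divide $\Omega$ into $k^d$ equal cubes. Place a rescaled bump in each, with independent choices of caps. A line meets the interiors of at most $d(k-1)+1\le M$ cubes, so the resulting densities belong to $\mathcal P_M$.

In (17) we have $\lambda\asymp v$, $s_i\asymp k^{-d}v^{(d+1)/2}$, and $\sum_is_i\asymp1$. The choice $v=c(k^d/n)^{2/(d+5)}$ is admissible for small $c$, and it proves (4).

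**Scattered balls, average constraint.** Let $h=cn^{-1/d}$, so that $Mh\le c$. Given $N\ge2$ disjoint balls of radius $h$ in $\Omega$, pair them, and use the indicator of one ball from each pair as a bump. For small $c$, (17) gives a lower bound of order $Nh^d$.

The lines that meet one ball have measure $\asymp h^{d-1}$, so $\bar m(p_\xi)\le1+CNh^{d-1}$. Take $N=\lfloor c'Mh^{1-d}\rfloor$, with $c'$ small enough that this bound is at most $1+M/2\le M$. For small $c$ we have $N\ge2$, and the balls fit in $\Omega$. This proves the first part of (5).

**Scattered balls, constraint on every line.** We use the probabilistic deletion method. Choose
$$N=\lfloor c'Mh^{-(d-1)(1-1/M)}\rfloor$$
centers independently and uniformly in $[1/4,3/4]^d$. If a line meets $M+1$ of the balls, then $M-1$ of their centers lie within $2h$ of the segment that joins the other two. The expected number of such sets of balls is at most
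$$\binom N{M+1}(M+1)^2(Ch^{d-1})^{M-1}\le N(C'c')^M\le N/4,$$
provided that $c'$ is small.

Now take $c$ small. Then $N\ge4$, and the expected number of overlapping pairs is at most $CN^2h^d\le CNMh\le N/4$. In some realization, deleting one ball from each offending set or pair leaves at least $N/2$ balls. They are disjoint, and no line meets more than $M$ of them. Hence
$$R_n(\mathcal P_M)\gtrsim Nh^d\gtrsim Mh^{1+(d-1)/M},$$
which proves the second part of (5). ∎

*Proof of Corollary 1.* The three cases follow from (2), (4) and (5). In the third case, note that $n^{-(d-1)/(dM)}\ge\exp(-1)$.

For the last assertion we recall the classical bound for $\mathcal P_1$, whose members have convex superlevel sets. The convex subsets of $\Omega$ have $\varepsilon$-entropy $O(\varepsilon^{-(d-1)/2})$ in the Hausdorff metric (Bronshtein 1976), and hence also in the metric of symmetric difference. Using $B/\varepsilon$ levels shows that $\mathcal P_1$ has $L^1$ entropy $O(\varepsilon^{-(d+1)/2})$.

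A class with $L^1$ entropy $H(\varepsilon)\ge1$ has minimax risk $O(\varepsilon+\sqrt{H(\varepsilon)/n})$ (Yatracos 1985). Therefore $R_n(\mathcal P_1)\lesssim n^{-2/(d+5)}$. The stated condition on $M$ is equivalent to
$$\frac1d+\frac{d-1}{dM}<\frac2{d+5},$$
so the assertion follows from (5). ∎

## S5. Proof of Proposition 1

Put $u=\|\gamma\|^2$. On a line $\ell$ with direction $\theta$, let $V(\ell)$ be the number of sign changes of $\langle\nabla u,\theta\rangle$ within $\Omega$. Then $\ell\cap\Omega$ splits into $V(\ell)+1$ intervals on which $u$ is monotone. Each contributes at most $k$ modes, so $m(p,\ell)\le k(V(\ell)+1)$.

As in Kac's counting formula,
$$V(\ell)\le\liminf_{s\downarrow0}\frac1{2s}\int_{\ell\cap\Omega}1\{|\langle\nabla u,\theta\rangle|<s\}\,\|\nabla^2u\|.$$
For uniform $\theta$, the event in the integrand has probability at most $Cs/\|\nabla u\|$. On $\Omega$, the Hessian of $u$ is bounded and $\|\nabla u\|\ge c_\gamma\|\gamma\|$. Fatou's lemma gives
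$$\int V\,d\mu\lesssim\int_\Omega\frac{\|\nabla^2u\|}{\|\nabla u\|}\le C_\gamma\int_\Omega\frac{dx}{\|\gamma(x)\|}.$$
The last integral is finite because $\gamma$ is a diffeomorphism and $d\ge2$. ∎
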